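# Recognizing Three-Dimensional Faces of State Polytopes Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an integer matrix whose integer programs have bounded fibers. The faces of its state polytope $St(A)$ describe how optimal solutions change when a cost function is perturbed. We prove that no algorithm decides whether a given planar graph is the graph of a three-dimensional face of some state polytope, even when the corank of $A$ is fixed at 24. The size of the smallest matrix realizing such a face is not bounded by any computable function of its number of vertices. We also show that a Minkowski indecomposable face must be a simplex, and that every rational zonotope has the normal fan of a face.

## Introduction

Consider the family of integer programs

$$IP_{A,c}(b):\qquad \min\{\,c\cdot x \;:\; Ax=b,\ x\in\mathbf N^n\,\},$$

where $A\in\mathbf Z^{d\times n}$ has rank $d$ and *corank* $n-d$. Throughout, the fibers $P_b=\mathrm{conv}\{x\in\mathbf N^n: Ax=b\}$ are assumed bounded. Equivalently, the row space of $A$ contains a strictly positive vector $\omega$. Sturmfels and Thomas [ST] showed that the common refinement of the normal fans of all fibers is the normal fan of one polytope, the *state polytope* $St(A)$.

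We call a face of a state polytope a *state face*. The normal fan of the face selected by $c$ records which small perturbations of $c$ have the same optimal solutions for all $b$.

Proposition 5.13 of [ST] is a universality theorem: every lattice polytope is a facet of a *Gröbner fiber*, one of the finitely many fibers whose Minkowski sum defines $St(A)$. We ask how far this extends from the summands to the sum. Universality fails, and from dimension three on no effective characterization can replace it.

| | faces of Gröbner fibers | state faces |
|---|---|---|
| combinatorial types of polygons | all | all |
| indecomposable lattice polytopes | all | only simplices |
| normal fans of rational zonotopes | all | all |
| graphs of 3-polytopes | all | an undecidable set |
| smallest matrix for a 3-face with $N$ vertices | computable bound | no computable bound |

Earlier work on the possible shapes of state polytopes concentrated on the valency conjectures of [ST, §6]. Hoşten and Maclagan [HM] disproved the bound of four in corank three. Hall [Ha], through a reduction of Hoşten, Maclagan and Sturmfels [HMS], showed that there is no bound in terms of the corank. Corank two is well understood [PS], [HMS]. In particular, Theorem 1.1 and Proposition 2.1 of [HMS] give state polygons with any number of edges.

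Encoding equations by von Staudt constructions is the method behind the universality theorems of Mnëv [Mn] and Richter-Gebert [RG]. Sturmfels [St] showed that rational realizability of polytopes is equivalent to Hilbert's tenth problem over $\mathbf Q$, for which a negative answer was recently announced [OA]. These results say nothing about 3-polytopes, since by Steinitz's theorem every 3-connected planar graph has a rational realization. Here the graph of a *state face* forces both straight lines and integer coordinates. The only undecidability result we use is Matiyasevich's theorem over $\mathbf Z$ [Ma].

Section 1 describes state faces and shows that each has a simplex as a summand. Section 2 proves an arithmetic property of two-dimensional faces. Section 3 gives a method for constructing faces and applies it to zonotopes. In Section 4 we attach a three-dimensional state face to a solution of a Diophantine equation. In Section 5 we recover a solution from any state face with the same graph, which gives the main result, Theorem 5.1.

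## 1 Faces of state polytopes.

Fix $A$ and $c$, and let $F$ be the face of $St(A)$ on which $c$ is minimized. Let $V$ be the linear space parallel to $F$, and put $\Lambda=V\cap\mathbf Z^n$. Normal fans are inner normal fans in $V^*$. We write $\chi_i\in V^*$ for the $i$-th coordinate function, and $g=g^+-g^-$ for the decomposition of a vector into positive and negative parts. Both parts of a nonzero $g\in\Lambda$ are nonzero, because $\omega\cdot g=0$.

A polytope is a *summand* of $F$ if it is a Minkowski summand of a dilate of $F$. A segment counts as an edge of itself.

Call $x\in\mathbf N^n$ *optimal* if it solves $IP_{A,c}(Ax)$. If $x$ is optimal, so is every $y\in \mathbf N^n$ with $y\le x$. Put

$$X(x)=(x+\Lambda)\cap\mathbf N^n .$$

By [ST, §3], $St(A)$ is a finite sum of fibers, and every fiber is a summand of it. So the optimal face of each fiber is a summand of $F$, and its directions lie in $V$. Also $c$ vanishes on $V$. It follows that for optimal $x$ the optimal points of its fiber are exactly $X(x)$. The normal fan of $F$ is the common refinement of the normal fans of these polytopes $\mathrm{conv}\,X(x)$.

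An *edge vector* is a primitive $g\in\Lambda$ parallel to an edge of $F$. Its *wall* $W_g$ is the union of the normal cones of all edges of $F$ parallel to $g$. The following is a local form of [ST, Theorem 5.1].

**Lemma 1.1** *A primitive $g\in\Lambda$ is an edge vector if and only if $g^+$ is optimal and $[g^+,g^-]$ is an edge of $\mathrm{conv}\,X(g^+)$. In that case $W_g$ is the normal cone of this edge. In particular $W_g$ is convex, and it contains $\chi_i$ whenever $g_i=0$.*

*Proof:* The wall is the union of the normal cones of all edges parallel to $g$ of the polytopes $\mathrm{conv}\,X(x)$, $x$ optimal. Such an edge contains two points $y+g^+$ and $y+g^-$ with $y\in\mathbf N^n$. Hence $g^+$ is optimal and $y+X(g^+)\subseteq X(x)$. The only points of $X(g^+)$ on the line through $g^+$ and $g^-$ are these two. So every functional that selects the given edge also selects $[g^+,g^-]$ in $\mathrm{conv}\,X(g^+)$. Finally, if $g_i=0$ then $x_i$ is zero on this segment and nonnegative on $X(g^+)$. □

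**Theorem 1.2** *Every state face of positive dimension has a simplex of positive dimension as a summand.*

*Proof:* Among the optimal $x$ with $|X(x)|\ge2$, choose one with $\omega\cdot x$ least. If two points of $X(x)$ were both positive in some coordinate, lowering that coordinate by one in both would give a smaller example. So the points of $X(x)$ are nonzero and have pairwise disjoint supports. They are therefore the vertices of a simplex. □

Pyramids and simplicial polytopes of dimension at least three are Minkowski indecomposable [Gr, §15.1]. This gives the following.

**Corollary 1.3** *An indecomposable state face is a simplex. In particular, no state face is combinatorially an octahedron or a square pyramid.*

**Example 1.4** For $A=[1,2,3]$ the state polytope is a hexagon. Its edge vectors are, up to sign,
$$(2,-1,0),\quad (1,1,-1),\quad (3,0,-1),\quad (1,-2,1),\quad (0,3,-2).$$
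The fiber of the first is a segment, which is the summand of Theorem 1.2, and its wall is a line. The other four walls are half-lines.

## 2 Two-dimensional faces.

The next lemma is the source of both straightness and integrality in Section 5. Arguments with empty lattice triangles of this kind are familiar from the corank two case [PS].

**Lemma 2.1** *Let $F$ be a two-dimensional state face. Let $I\subseteq\{1,\dots,n\}$ meet both $supp(g^+)$ and $supp(g^-)$ for every nonzero $g\in\Lambda$. Assume that no edge vector of $F$ has a zero coordinate with index in $I$. If the normal fan of $F$ is not centrally symmetric, then the dual lattice $\Lambda^*$ has a basis $s,s'$ such that*

*(i) $s,\ s',\ -s,\ -s'$ and $s+s'$ span rays of the fan;*

*(ii) no ray of the fan meets the interior of $pos\{-s,-s'\}$.*

*Proof:* By Lemma 1.1, the wall of an edge vector $g$ is a line if $|X(g^+)|=2$, and a half-line otherwise. Choose $g$ of the second kind with $\omega\cdot g^+$ least, and put $X=X(g^+)$.

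A lattice triangle with a primitive base contains a lattice point at lattice distance one from the base. So there is $a\in X$ such that
$$h=a-g^-,\qquad h'=g^+-a$$
form a basis of $\Lambda$. Neither $a+g$ nor $a-g$ lies in $X$. Indeed, $a+g\ge0$ would give $h\ge 0$, and $a-g\ge0$ would give $h'\le0$.

We claim that the supports of $a$ and $g^-$ intersect. Otherwise take $i\in I\cap supp(g^-)$. Then $a_i=g_i^+=0$, so $h'_i=0$. The point $h'^+\le g^+$ is optimal, and the nonzero functional $\chi_i$ is minimized over $X(h'^+)$ at $h'^+$ and $h'^-$. Thus $h'$ is an edge vector with $h'_i=0$, contrary to the hypothesis.

Let $y\ne0$ be the coordinatewise minimum of $a$ and $g^-$. The set $Y=y+X(h^+)\subseteq X$ contains $a$ and $g^-$ but not $g^+$. Consider the line through $a$ and $g^-$. The lattice points at distance one from it on the side of $g^+$ are $g^++th$, $t\in\mathbf Z$. For $t<0$ they lie beyond the edge $[g^+,g^-]$ of $\mathrm{conv}\,X$. For $t>0$ they are not in $X$, by convexity, because $g^++h=a+g\notin X$. So $Y$ contains none of them, and hence no point on that side of the line.

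Therefore $h$ is an edge vector. Since $\omega\cdot h^+<\omega\cdot g^+$, its wall is a line. Exchanging $g^+$ and $g^-$ proves the same for $h'$. Define $s,s'$ by
$$s(h)=1,\quad s(h')=0,\qquad s'(h)=0,\quad s'(h')=-1 .$$
Then $s+s'$ is the inner normal of the edge $[g^+,g^-]$, and (i) follows.

The open cone in (ii) is $\{u: u(h)<0<u(h')\}$. No coordinate has $h_i<0<h_i'$, since that would give $a_i<\min(g_i^+,g_i^-)=0$. Suppose that some $u$ in this cone lies on a wall $W_f$. After a change of sign, $f=\lambda h+\mu h'$ with positive integers $\lambda,\mu$. The point
$$f^-+\lambda h=f^+-\mu h'$$
is nonnegative: use the left side where $h_i\ge0$ and the right side elsewhere. It lies in $X(f^+)$ and has smaller $u$-value than $f^-$. This contradicts Lemma 1.1. □

**Example 1.4 (continued)** The hexagon has only one pair of parallel edges, so the conclusion of the lemma fails. So does the hypothesis: $I$ must contain the index 3, and $(2,-1,0)$ is an edge vector.

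## 3 Constructing faces by adding columns.

Adding a cheap column $a$ to $A$ removes from the optimal faces all fibers $P_b$ with $b-a$ feasible. The effect resembles the truncation of Gröbner bases in [TW]. We show that a bounded number of such columns can remove all unwanted edges.

Let $B$ be a finite set of nonzero integer functionals on $\mathbf R^k$ that generates the lattice dual to $\mathbf Z^k$. The *$B$-hull* of a polytope $Q$ is
$$\{y\in\mathbf R^k : u(y)\ge \min\nolimits_Q u\ \text{ for all } u\in B\}.$$
A lattice simplex is *unimodular* if its edge vectors at a vertex extend to a basis of $\mathbf Z^k$.

**Proposition 3.1** *Let $\mathcal Q$ be a finite family of unimodular simplices of positive dimension whose Minkowski sum $\Pi$ has dimension $k$. Let $M_1,\dots,M_r$ be subsets of $B$. Assume:*

*(H1) Each $Q\in\mathcal Q$ is its own $B$-hull, and the $B$-hull of each edge of $Q$ is a lattice translate of a member of $\mathcal Q$.*

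*(H2) For each $t$, each $Q\in\mathcal Q$ and each edge of $Q$, some $u\in M_t$ attains its minimum over $Q$ along that whole edge.*

*(H3) A nonzero $f\in\mathbf Z^k$ that is annihilated by a member of every $M_t$ is parallel to an edge of some $Q\in\mathcal Q$.*

*Then, up to a linear isomorphism, $\Pi$ has the normal fan of a state face of a matrix of corank $k+r(2^k-1)$.*

*Proof:* Regard $B$ as an $n\times k$ matrix. The lattice $B\mathbf Z^k$ is saturated in $\mathbf Z^n$, so it is the integer kernel of a matrix $A$ of full row rank. The hulls in (H1) are bounded, so there is $\omega>0$ with $\omega B=0$. For $x\in\mathbf N^n$, the fiber of $x$ corresponds to the lattice points of
$$R(x)=\{y\in\mathbf R^k : x_u+u(y)\ge0\ \text{ for all } u\in B\}.$$

For each nonzero $z\in\{0,\frac12\}^k$ and each $t$, let $q=q_{z,t}\in\mathbf Z^n$ be the least integer vector with $q_u\ge-u(z)$ for all $u\in B$ and $q_u>-u(z)$ for $u\in M_t$. For $y\in\mathbf Z^k$ we have
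$$x+By\ge q_{z,t}\iff y+z\in R(x),\ \text{with strict inequality for all } u\in M_t. \tag{3.1}$$

Form $A'$ by appending the $r(2^k-1)$ columns $Aq_{z,t}$ to $A$. Its fibers are bounded, because $\omega\cdot q_{z,t}>-\omega Bz=0$. Give the old columns cost zero. Give the new columns negative costs that are linearly independent over $\mathbf Q$. Let $F$ be the resulting face of $St(A')$. All optimal points of a fiber agree in the new coordinates, so $V\subseteq B\mathbf R^k\times\{0\}$.

*Every $Q\in\mathcal Q$ is a summand of $F$.* Translate $Q$ to have a vertex at $0$. By (H1), $Q=R(x)$ with $x_u=-\min_Q u$. Suppose $(x,0)$ is not optimal. Then for some $y\in\mathbf Z^k$ the vector $x+By$ dominates a nonempty sum of vectors $q_{z,t}$. So $Q$ contains a point of $\frac12\mathbf Z^k$ at which all inequalities of some $M_t$ are strict. But every half-integral point of a unimodular simplex lies on an edge, and this contradicts (H2).

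Hence the normal fan of $F$ refines that of $\Pi$, and $\Lambda=B\mathbf Z^k\times\{0\}$.

*There are no other walls.* Let $(g,0)$ be an edge vector of $F$, with $g=Bf$ and $f$ primitive. By Lemma 1.1, $(g^-,0)$ is optimal. Write $f/2=y+z$ with $y\in\mathbf Z^k$ and $0\neq z\in\{0,\frac12\}^k$. For each $u\in B$,
$$g^-_u+u(f/2)=|u(f)|/2 .$$
If no member of some $M_t$ annihilated $f$, then (3.1) would give a point of negative cost in the fiber of $(g^-,0)$. So (H3) applies, and $[0,f]$ is a translate of an edge of a member of $\mathcal Q$.

The $B$-hull of $[0,f]$ is $R(g^-)$. By (H1) it is a lattice translate of a member of $\mathcal Q$. By Lemma 1.1, the wall of $(g,0)$ is the normal cone of an edge of that member. Thus the fans of $F$ and $\Pi$ have the same union of walls, and they coincide. □

**Theorem 3.2** *Up to a linear isomorphism, every rational zonotope of dimension $k\ge2$ has the normal fan of a state face of a matrix of corank $k2^k$.*

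*Proof:* Let $f_1,f_2,\dots$ be its pairwise nonparallel primitive edge directions, and let $\mathcal Q$ consist of the segments $[0,f_i]$. Choose generic integer functionals $u_{i,1},\dots,u_{i,k}$ in $f_i^\perp$. They span $f_i^\perp$.

Moreover, $u_{i_1,1},\dots,u_{i_k,k}$ are linearly independent unless all $i_t$ are equal. To see this it suffices to exhibit one independent choice. If, say, $i_1\neq i_k$, choose the first functional outside $f_{i_k}^\perp$, and then choose each of the others outside the span of its predecessors.

Put $M_t=\{u_{i,t}\}_i$. Let $B$ consist of all $\pm u_{i,t}$ and the coordinate functionals with both signs. Then (H1)–(H3) hold with $r=k$. □

## 4 A polytope attached to a Diophantine equation.

We use von Staudt's constructions in the following form; compare [Mn], [St], [RG].

**Lemma 4.1** *Let $\ell$ be a rational line in the real projective plane with a rational point $\infty$. Let $t_1,\dots,t_r$ be rational points of $\ell\setminus\{\infty\}$ with $t_1\ne t_2$. Suppose that, in the affine coordinate with $t_1=0$ and $t_2=1$, they satisfy a finite system $\mathcal E$ of integer polynomial equations.*

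*Then there is a set of rational lines containing $\ell$, whose size is bounded by a computable function of $\mathcal E$, with the following property. Map these lines, their intersection points and the given points into a real projective plane, injectively and preserving incidences. Then the images of the $t_i$ satisfy $\mathcal E$ in the corresponding coordinate. The lines can all be taken arbitrarily close to $\ell$.*

*Proof:* Choose affine coordinates $(X,Y)$ in which $\ell$ is the $X$-axis with its given coordinate. Start with $\ell$, the $Y$-axis, the line $Y=1$ and the line at infinity.

Vertical lines pass between $(t,0)$ and $(t,1)$. The parallel through $(s,0)$ to the line joining $(0,0)$ and $(t,1)$ meets $Y=1$ in $(s+t,1)$. The parallel through $(s,0)$ to the line joining $(1,0)$ and $(0,1)$ gives $(0,s)$. The parallel through $(0,s)$ to the line joining $(0,1)$ and $(t,0)$ gives $(st,0)$.

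For all values of $s$ and $t$, each step joins two distinct points or intersects two distinct lines. So each step is also forced in the image. Written with nonnegative coefficients on both sides, an equation says that two constructed points coincide.

For the last claim, choose other rational affine coordinates with $\ell=\{Y=0\}$ in which no constructed line is vertical or at infinity, and apply $(X,Y)\mapsto(X,\varepsilon Y)$. □

Fix $p\in\mathbf Z[x_1,\dots,x_m]$, and suppose that it has an integer zero $x$ with all $x_j\ge3$. Define an increasing, strictly convex sequence by
$$y_0=1,\qquad y_1=2,\qquad y_{j-1}-2y_j+y_{j+1}=x_j\quad(1\le j\le m).$$

We identify a point $(\xi,\eta)$ of the plane with the functional $(\xi,\eta,1)$ on $\mathbf R^3$. A vector $f\in\mathbf Z^3$ is then an affine function on the plane, and we also write $f$ for its zero line. For $0\le j\le m+1$ put
$$e=\eta,\qquad v_j=\xi+y_j\eta+j,\qquad g_j=v_j+e .$$
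Then
$$v_{j-1}-2v_j+v_{j+1}=x_je. \tag{4.1}$$

Call these lines *special*. The lines $e,v_j,g_j$ meet in the *pole* $\rho_j=(-j,0)$. No other three special lines are concurrent. This is because $x_j\ge3$, so the sequence $y_j$ stays strictly convex when some of its terms are raised by one. Let $\sigma$ be the segment $[\rho_{m+1},\rho_0]$.

We draw $e$ and the $v_j$ in full, but of $g_j$ only the half-line $G_j$ on which $e\ge0$. Five half-lines leave $\rho_j$, in the cyclic order
$$E_j^+,\quad U_j^+,\quad G_j,\quad E_j^-,\quad U_j^- .$$
Here $E_j^\pm$ is the part of $e$ where $\pm v_j\ge0$, and $U_j^\pm$ is the part of $v_j$ where $\pm e\ge0$.

Call a point *neutral* if $e,v_0,\dots,v_{m+1}$ are all nonnegative there, or all nonpositive. Every line that we draw in full will contain an interval of neutral points.

This holds for $e$, outside $\sigma$. It holds for any line that crosses $e$ outside $\sigma$, on one side of the crossing. It also holds for $v_j$. At the point of $v_j$ with $\eta=-1/\theta$ we have $v_l=(l-j)-(y_l-y_j)/\theta$. By convexity this is negative for all $l\ne j$ when $\theta$ lies in a suitable interval of positive numbers.

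**Construction 4.2** All lines below are rational.

**1.** *The equations.* Choose two lines $\ell_1,\ell_2$ near $\eta=1$ that meet each other off $e$. They are to cross every $U_j^+$ and $G_j$, and to miss $\sigma$ and all intersection points of special lines.

On either line, take an affine coordinate $\tau$ in which the intersection with $e$ is $\infty$. Let $\alpha_j$ and $\gamma_j$ be the coordinates of the crossings with $U_j^+$ and $G_j$. The function $v_j/e$ restricts to
$$w_j(\tau)=\frac{\tau-\alpha_j}{\alpha_j-\gamma_j}.$$
By (4.1):
$$\text{each } w_{j-1}-2w_j+w_{j+1} \text{ is constant in }\tau,\text{ and these $m$ constants form a zero of } p. \tag{4.2}$$

After clearing denominators, (4.2) is a system of integer polynomial equations in the $\alpha_j,\gamma_j$. The system depends only on $p$, and its validity does not depend on the choice of $\tau$. Apply Lemma 4.1 on each $\ell_i$. Take the new lines so close to $\ell_i$ that they too miss $\sigma$ and the intersection points of special lines.

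**2.** *A generic chart.* Move the line at infinity and the vertical direction slightly, so that no two lines are parallel and none is vertical. After a change of basis of $\mathbf Z^3$ we may still write points as $(\xi,\eta,1)$. The segment $\sigma$, the crossings $\alpha_j,\gamma_j$ and a neutral interval of each $v_j$ remain in the plane. The functions $e$ and $v_j$ still increase with $\eta$.

**3.** *Guards.* We add further lines one at a time. Each is nonvertical, is parallel to no earlier line, and passes through no earlier intersection point.

(a) Let $\rho$ be a vertex of degree at least six. For each pair of non-opposite half-lines at $\rho$, add a guard that crosses both before they reach another vertex from Steps 1–2. At most one line through $\rho$ is special, so one of the two lines misses $\sigma$. Taking the guard close to that line makes it miss $\sigma$ too.

(b) For each $j$, add a guard that crosses $G_j$ and crosses $E_j^+$ outside $\sigma$.

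(c) For each $j$, add a guard close to a vertical line through a point of $E_j^-$ near $\rho_j$. It crosses $U_j^+$, and it contains neutral points higher up.

**4.** *The frame.* Add three more lines, generic in the same sense, which bound a triangle containing all earlier intersection points.

The resulting *pattern* has at most $L(p)$ lines, where $L$ is computable and does not depend on $x$. Its poles have degree five and its other vertices have even degree. All vertices on guards and frame lines have degree four. Let $D$ be an open disc containing all intersection points of its lines, with the $g_j$ extended to full lines, and a neutral interval of each fully drawn line.

**5.** *Thirteen copies.* For $\nu=1,\dots,13$, move the pattern by
$$(\xi,\eta)\mapsto(\xi,\ \eta+n_\nu\xi+T_\nu),\qquad n_\nu,T_\nu\in\mathbf Z,$$
and let $D_\nu$ be the image of $D$. These maps come from automorphisms of $\mathbf Z^3$. Choose the $n_\nu$ so that lines of different copies are never parallel.

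The lines and the non-neutral points of a copy meet the vertical strip over $D$ in a bounded set. So we can choose the $T_\nu$ successively so that $D_\nu$ misses the lines of every other copy and is neutral for it. We also arrange that no point lies on lines of three copies.

Let $\mathcal Q$ contain, for each copy, the triangles $\mathrm{conv}\{0,e,g_j\}$ and one primitive segment $[0,f]$ for every fully drawn line $f$. These are unimodular simplices. Let $\Pi$ be their Minkowski sum.

On the sphere, the normal fan of $\Pi$ is formed by the great circles $f^\perp$ and the half-circles $\{g_j=0,\ e\ge0\}$. In our plane it is exactly the drawing. Each of its vertices either lies in some $\pm D_\nu$ and involves only copy $\nu$, or is a crossing of degree four between two copies.

**Proposition 4.3** *The 3-polytope $\Pi$ has at most $N(p)=(13L(p))^2$ vertices. Up to a linear isomorphism, it has the normal fan of a state face of a matrix of corank 24.*

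*Proof:* At most $13L(p)$ great circles occur, which gives the bound. We apply Proposition 3.1 with $k=r=3$.

For each fully drawn line $f$ of copy $\nu$, choose three rational points $u_{f,1},u_{f,2},u_{f,3}$ in its neutral interval in $D_\nu$. For each $g_j$ of that copy, choose three rational points $u_{g_j,t}$ in $G_j\cap D_\nu$. Choose all points generically. Then they are distinct and are not poles, and $u_{f,1},u_{f',2},u_{f'',3}$ are collinear only if $f=f'=f''$.

Let $M_t$ consist of all $\pm u_{f,t}$ for fully drawn $f$, together with all $u_{g_j,t}$. Then (H2) and (H3) hold.

Let $B$ contain the $M_t$ and all $\pm\rho_j$, scaled by positive numbers to be integral. Add integer functionals from the open cone over $D_1\cap\{e>0\}$, where $e$ belongs to the first copy, until $B$ generates the dual lattice.

We check (H1). The functionals $\pm u_{f,t}$ confine the $B$-hull of $[0,f]$ to a line, and any pair $\pm u\in B$ with $u(f)\neq0$ cuts out the segment. For the triangle $\mathrm{conv}\{0,e,g_j\}$, the functionals $\pm\rho_j$ cut out its plane, and $\pm u_{e,1}$, $\pm u_{v_j,1}$, $u_{g_j,1}$ supply its three sides.

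Two of these sides are translates of segments in $\mathcal Q$. The $B$-hull of the third side $[0,g_j]$ is the whole triangle unless some $u\in B$ has
$$u(e)<0<u(v_j).$$
No such $u$ exists. Relative to any copy, each member of $B$ either is a multiple of a neutral point or has $u(e)\ge0$. □

## 5 Undecidability.

The *size* of a matrix is the length of its binary encoding.

**Theorem 5.1**

*(i) There is no computable function $\beta$ such that every three-dimensional state face with at most $N$ vertices is combinatorially equivalent to a state face of a matrix of size at most $\beta(N)$. This remains true if only faces that occur in corank 24 have to be realized.*

*(ii) No algorithm decides whether a given 3-connected planar graph is the graph of a three-dimensional state face. The same holds if the corank of the matrix is required to equal any fixed $r\ge24$.*

The proof rests on the following rigidity property of the polytope $\Pi$ of Section 4.

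**Proposition 5.2** *Let $F$ be a state face, of any matrix, that is combinatorially equivalent to $\Pi$. Then $F$ has edge vectors $e',v_0',\dots,v'_{m+1}$ such that*
$$v'_{j-1}-2v'_j+v'_{j+1}=x_j'e'\qquad(1\le j\le m),$$
*where $x'$ is an integer zero of $p$.*

*Proof:* View the normal fan of $F$ as a graph of geodesic arcs on the sphere. Identify its cells with those of the fan of $\Pi$, and label each arc by its copy. A vertex of this graph corresponds to a two-dimensional face of $F$. The arcs at the vertex correspond to the rays of the normal fan of that face. Two cyclically consecutive arcs form an angle less than $\pi$.

*Step 1: Lemma 2.1 applies throughout one copy.* The $\chi_i$ span $V^*$ and satisfy $\sum\omega_i\chi_i=0$, so they span it positively. A minimal positively spanning subset of $\mathbf R^3$ has at most six elements [Da]. Let $I$ index such a subset. Then $I$ meets the positive and the negative support of each nonzero vector in $V$.

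By Lemma 1.1, each wall is a connected part of a great circle. At a crossing between two copies it can continue only along the opposite arc, which has the same label. At every other vertex all arcs have the same label. So each wall carries a single label.

The walls through any one point of the sphere carry at most two labels. Hence the walls through the points $\chi_i$, $i\in I$, carry at most twelve. Let $\nu$ be a remaining label. By Lemma 1.1, no edge vector whose wall has label $\nu$ has a zero coordinate in $I$. So Lemma 2.1 applies at each vertex in $D_\nu$. From now on we consider only these vertices.

*Step 2: Vertices of degree four, and the frame.* A fan as in Lemma 2.1(i) has at least five rays. So at a vertex of degree four both lines go straight through. In particular, the guards and the sides of the frame are geodesic.

The frame bounds a disc with three geodesic sides and three interior angles less than $\pi$. At most one side has length $\ge\pi$, since two such sides would meet again at the antipode of their common corner. The three corners are therefore linearly independent. If the third side were the major arc between its ends, each of the two regions bounded by the frame would have a reflex angle.

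So the disc is an ordinary spherical triangle, and it lies in an open hemisphere. By central projection, the part of the graph inside the frame becomes a plane drawing with straight edges.

*Step 3: The other vertices of even degree.* Let $\rho$ have degree at least six. Suppose that two edges at $\rho$ are collinear but not opposite in the cyclic order. By Step 2, the two half-lines stay straight until they reach their guard of type (a). That guard is straight and crosses this line in two distinct points, which is impossible.

So collinear edges at $\rho$ are opposite in the cyclic order. If the local fan were not centrally symmetric, take $s,s'$ from Lemma 2.1. Both $\pm s$ and $\pm s'$ are opposite pairs in the cyclic order. Hence $pos\{s,s'\}$ and $pos\{-s,-s'\}$ contain equally many rays. This contradicts (i) and (ii) of that lemma. Thus all lines go straight through all vertices other than poles.

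*Step 4: The poles.* By Lemma 2.1, the five rays at $\rho_j$ are $\pm s$, $\pm s'$ and $s+s'$. So at least one of $E_j^+,E_j^-$ is collinear with another half-line at $\rho_j$. Neighbors in the cyclic order cannot be collinear. The possible pairs are therefore
$$(E_j^+,E_j^-),\qquad (E_j^+,G_j),\qquad (E_j^-,U_j^+).$$

The guard of type (c) excludes the third pair, as in Step 3. The only other poles on $E_j^+$ are $\rho_{j-1},\dots,\rho_0$. By induction on $j$ we may assume that $e$ is straight at these. Then the guard of type (b) excludes the second pair. Hence $e$ is straight throughout the frame. Let $e'$ be an edge vector of its wall.

At $\rho_j$ we may name the basis so that $E_j^+$ and $E_j^-$ correspond to the pair $\pm s$. The rays of $U_j^+$ and $G_j$ lie on one side of this line, so they are $s'$ and $s+s'$ in some order.

For a lattice of rank two, the determinant gives an isomorphism from the dual lattice to the lattice. It takes each primitive functional to a primitive vector in its kernel. So the walls of $U_j^+$ and $G_j$ have edge vectors $v_j'$ and $g_j'$ that satisfy, after a choice of signs,
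$$g_j'=v_j'+e' .$$

*Step 5: The equation.* Remove the line $e'=0$ from the projective plane of $V^*$. On the resulting affine plane, $w_j=v_j'/e'$ is an affine function. It equals $0$ along $U_j^+$ and $-1$ along $G_j$. So its restriction to $\ell_1$ or $\ell_2$ is given by the formula in Construction 4.2, with the new positions of the crossings.

The lines of Lemma 4.1 are straight in the new drawing. Their incidences are preserved, and distinct points and lines remain distinct. Therefore (4.2) holds on both $\ell_1$ and $\ell_2$.

These two lines meet off $e'=0$. So $w_{j-1}-2w_j+w_{j+1}$ is a constant $x_j'$ on the whole affine plane, and $p(x')=0$. This gives the stated relation among the edge vectors. Its left side lies in $\Lambda$ and $e'$ is primitive, so $x_j'$ is an integer. □

*Proof of Theorem 5.1:* Given $q\in\mathbf Z[z_1,\dots,z_\mu]$, put
$$p(x)=q(x_1-x_2,\ \dots,\ x_{2\mu-1}-x_{2\mu}).$$
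Every integer zero of $p$ gives one of $q$. If $q$ has an integer zero, then $p$ has one with all $x_j\ge3$.

Suppose that a computable $\beta$ works for the faces occurring in corank 24. By [ST], we can compute the state polytopes of all matrices of size at most $\beta(N(p))$. Let $C$ bound the absolute values of the entries of all their edge vectors.

If $q$ has an integer zero, then by Proposition 4.3 one of these matrices has a state face equivalent to $\Pi$. By Proposition 5.2, $p$ then has an integer zero with all $|x_j'|\le4C$. A finite search would thus decide whether $q$ has an integer zero, contrary to Matiyasevich's theorem [Ma]. This proves (i).

For (ii), note that a face occurring in corank 24 occurs in every larger corank: a direct sum with $[1,1]$ replaces the state polytope by its product with a segment. Also, the graph of a 3-polytope determines its combinatorial type [Gr].

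Given any of the algorithms in (ii), we could list the accepted graphs with at most $N$ vertices. We could then run through all matrices until each of these graphs had appeared as the graph of a three-dimensional state face. The largest size used would define a computable $\beta$, contradicting (i). □

We have not tried to minimize the corank 24. The proof depends on the freedom to discard fibers when passing to a face. It leaves open whether one can decide that a given combinatorial type is an entire state polytope.
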